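\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,enumitem,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\F}{\mathbb F_2}
\newcommand{\bbc}{\mathbb C}
\newcommand{\pset}[1]{\mathcal S_{(#1)}}
\newcommand{\spin}{\mathcal H}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Size and Optimality of Stabilizer Product State Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many product states does it take to write down an $n$-qubit stabilizer state? The nearest stabilizer product state yields an orthogonal decomposition, which has $2^{n-o(n)}$ terms for almost every graph state. We show that $O(1.755^n)$ terms always suffice, and that they can all be taken from the $Z$ and $X$ bases. The Schmidt measure of every stabilizer state is therefore at most $0.8113n+2$, which for almost every graph state is below the geometric measure by a linear amount. We also classify the sets of single-qubit states that permit an exponential saving over $2^n$: they are exactly the sets with at least three elements. Finally, we determine when the orthogonal decomposition is a shortest one. This happens if and only if its length equals the Schmidt rank across some bipartition. The condition can be tested in polynomial time, although the length itself is $\mathsf{NP}$-hard to compute.
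\end{abstract}

\section{Introduction}

The Schmidt measure of a multipartite state is the logarithm of the number of product states needed to express it \cite{EB01}. Hein, Eisert and Briegel \cite{HEB04} used it to quantify the entanglement of graph states. They bounded it from below by Schmidt ranks across bipartitions, and from above by expanding the state in a product of Pauli eigenbases. For a typical graph on $n$ vertices these two bounds are about $n/2$ and about $n$.

Grier, Pashayan and Schaeffer \cite{GPS26} recently proved that finding the best such expansion is $\mathsf{NP}$-hard. They also introduced a stabilizer version of the Schmidt measure, in which the terms must be stabilizer product states but need not belong to one basis. This work studies what that extra freedom is worth.

\subsection{Problem Statement and Summary of Results}

We ask, ``When does the nearest stabilizer product state give the shortest decomposition, and how far off can it be?'' Throughout, states are considered up to a scalar, logarithms are in base $2$, and $h$ is the binary entropy function.

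\begin{definition}[$S$-rank]
Let $S$ be a set of single-qubit states. The $S$-rank $R_S(\psi)$ of an $n$-qubit state $\ket\psi$ is the least number of elements of $S^{\otimes n}$ whose span contains $\ket\psi$. It is infinite if no such elements exist. The \emph{exponent} of $S$ is
\[
\gamma(S):=\limsup_{n\to\infty}\frac1n\log\max_{\psi}R_S(\psi),
\]
where $\ket\psi$ ranges over the $n$-qubit stabilizer states.
\end{definition}

As in \cite{GPS26}, $\pset{abc}$ denotes a set containing $a$, $b$ and $c$ eigenstates of the three Pauli operators. Up to Clifford symmetry there are nine such non-empty sets. In particular $\pset{220}=\{\ket0,\ket1,\ket+,\ket-\}$, and $\pset{222}$ contains all six eigenstates. We abbreviate $R_{\pset{abc}}$ to $R_{(abc)}$.

Five quantities will be compared.
\begin{itemize}[itemsep=0pt]
\item The \emph{Schmidt measure} $E_s$ is $\log R_S$ for $S$ the set of all single-qubit states. This is the logarithm of the tensor rank.
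\item The \emph{stabilizer Schmidt measure} is $E_{ss}:=\log R_{(222)}$.
\item The \emph{geometric measure} is $E_g(\psi):=-\log\max_\phi|\braket\phi\psi|^2$, with $\ket\phi$ ranging over product states.
\item The \emph{stabilizer geometric measure} $E_{sg}$ is the same, with $\ket\phi$ ranging over stabilizer product states.
\item The \emph{maximum cut-rank} $\mu$ is the logarithm of the largest Schmidt rank across a bipartition of the qubits.
\end{itemize}
In the product Pauli basis that contains its nearest stabilizer product state, a stabilizer state has exactly $2^{E_{sg}}$ terms \cite[Appendix D]{GPS26}. We call this the \emph{orthogonal decomposition}. Together with the standard bipartite bounds \cite{HEB04,MMV07}, it gives
\begin{equation}\label{eq:chain}
\mu\le E_s\le E_{ss}\le E_{sg},\qquad \mu\le E_g\le E_{sg}.
\end{equation}
Both $E_g$ and $E_{sg}$ can be $n-o(n)$. Our first result is that the two Schmidt measures cannot. Let
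\[
\gamma_0:=h(1/4)=2-\tfrac34\log3=0.81127\ldots,\qquad 2^{\gamma_0}=1.7547\ldots.
\]

\begin{theorem}\label{thm:main}
Every $n$-qubit stabilizer state satisfies
\[
R_{(222)}(\psi)\le4\cdot2^{\gamma_0n}\qquad\text{and}\qquad R_{(220)}(\psi)\le8\cdot2^{\gamma_0n}.
\]
In particular, $E_s(\psi)\le E_{ss}(\psi)\le\gamma_0n+2$.
\end{theorem}

An exponential saving does not require two complete bases, or even that $S$ consist of stabilizer states.

\begin{theorem}\label{thm:three}
A set $S$ of single-qubit states has $\gamma(S)<1$ if and only if $|S|\ge3$. In that case every $n$-qubit stabilizer state satisfies $R_S(\psi)\le11\cdot2^{(1-10^{-5})n}$.
\end{theorem}

Table~\ref{tbl:results} lists the consequences for the nine stabilizer classes.

\begin{table}[ht]
\centering
\caption{The exponent $\gamma(S)$ for the nine classes of sets of single-qubit stabilizer states. The lower bounds are elementary (Lemma~\ref{lem:lower}).}\label{tbl:results}
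\setlength{\extrarowheight}{3pt}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Class} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Reason}\\ \hline
$100$ & $\infty$ & $\infty$ & $S^{\otimes n}$ does not span\\ \hline
$200$, $110$ & $1$ & $1$ & $S^{\otimes n}$ is a basis\\ \hline
$210$, $111$ & $\log(3/2)$ & $1-10^{-5}$ & Theorem~\ref{thm:three}\\ \hline
$211$ & $1/2$ & $1-10^{-5}$ & Theorem~\ref{thm:three}\\ \hline
$220$, $221$, $222$ & $1/2$ & $0.8113$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\end{table}

Our last theorem applies to each state individually. It says that the orthogonal decomposition can be shortened unless a single bipartition already rules this out. For $0\le\beta\le1/4$, put $s(\beta):=1-h(1/2-\beta)$.

\begin{theorem}\label{thm:tight}
Let $\ket\psi$ be a stabilizer state, and write $m=E_{sg}(\psi)$ and $\mu=\mu(\psi)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
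\item If $\mu=m$, then $E_g=E_s=E_{ss}=m$. If $\mu<m$, then
\[
R_{(222)}(\psi)<\left(\tfrac12+2^{\mu-m}\right)2^m\le2^m.
\]
Hence the three conditions $E_{ss}=E_{sg}$, $E_s=E_{sg}$ and $\mu=E_{sg}$ are equivalent.
\item If $0<\beta\le1/4$ and $m-\mu\ge\big(h(\beta)+s(\beta)\big)m$, then $E_{ss}(\psi)\le(1-s(\beta))m+2$.
\item Given stabilizer generators for $\ket\psi$, one can decide in deterministic polynomial time whether $\mu=m$, and if so find a nearest stabilizer product state.
\end{enumerate}
\end{theorem}

Part (b) makes the equivalence robust. Along any sequence of stabilizer states with $E_{sg}\to\infty$, if one of the ratios $E_{ss}/E_{sg}$, $E_s/E_{sg}$ and $\mu/E_{sg}$ tends to $1$, then all three do.

\subsection{Motivation and Relation to Other Work}

\emph{Tensor rank of graph states:}
The upper bound of Hein, Eisert and Briegel \cite{HEB04} is the Pauli persistency, which is another description of $E_{sg}$. Every $n$-qubit state also has tensor rank $O(2^n/n)$ \cite{CGG11,BT15}. For almost all graphs, both bounds allow $2^{n-o(n)}$ terms. To our knowledge, no bound of the form $(2-c)^n$ was known for general or for random graph states, even with arbitrary product states as terms.

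The closest earlier result is due to Schatzki, Ma, Solomonik and Chitambar \cite{SMSC22}. They decomposed the ring on $2k+1$ vertices into $3\cdot2^{k-1}$ terms, in place of $2^{k+1}$. Theorem~\ref{thm:tight} shows that some saving is possible for every stabilizer state on which the two bounds of \cite{HEB04} differ. Families on which those bounds agree are studied in \cite{HEB04,MMV07,HM13}. Dartois and Z\'emor \cite{DZ25} used a matroid min-max theorem to compute $E_g$ for all CSS states. Our Lemma~\ref{lem:dense} applies the same min-max relation to the support of an arbitrary stabilizer state.

\emph{The geometric and Schmidt measures:}
It is noted in \cite{GPS26} that the inequality $E_g\ge E_s$ is not known for graph states. Ghosh, Hangleiter and Helsen \cite{GHH24} showed that a uniformly random graph state has $E_g\ge n-o(n)$ with probability $1-o(1)$. Appendix~\ref{app:random} includes a short proof. Combining this with Theorem~\ref{thm:main} gives the inequality for almost all graphs, with a linear margin.

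\begin{corollary}\label{cor:gap}
For a $1-o(1)$ fraction of the graphs $G$ on $n$ vertices,
\[
E_g(G)-E_s(G)\ \ge\ E_g(G)-E_{ss}(G)\ \ge\ (1-\gamma_0-o(1))\,n .
\]
\end{corollary}

Our decompositions must therefore involve heavy cancellation. If $\ket\psi=\sum_{j\le R}c_j\ket{\phi_j}$ with unit product vectors $\ket{\phi_j}$, then $1\le2^{-E_g/2}\sum_j|c_j|$, and so $\sum_j|c_j|^2\ge2^{E_g}/R$.

\emph{Matrix rigidity:}
Alman and Williams \cite{AW17} used polynomial interpolation to show that the Walsh--Hadamard matrix is not rigid. Dvir and Liu \cite[Section 3]{DL20} extended this through the symmetric function $i^{|x|}$ and its analogues. Implicit in their argument is that a symmetric function on the cube is the sum of a sparse function and a Fourier-sparse one. Lemma~\ref{lem:interp} gives a quantitative form of that fact by Hermite interpolation. We combine it with the classical diagonalization of quadratic forms \cite{Albert38}; see \cite{CFWX26} for a recent use of such normal forms on graph states. The triangular factorization in Lemma~\ref{lem:sparse} comes from work of Alman \cite{Alman21} and Kivva \cite{Kivva21} on the non-rigidity of Kronecker products.

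\emph{What remains open:}
We do not determine $\gamma(S)$ for any $S$ with $|S|\ge3$, and we have not optimized the constant $10^{-5}$. We also do not settle whether $E_g\ge E_s$ holds for every graph state.

\section{Technical Background}

We collect the standard facts used below.

\emph{Quadratic form expansions:}
The support of a stabilizer state in the computational basis is an affine subspace of $\F^n$. If its dimension is $k$, then by \cite{DDM03},
\begin{equation}\label{eq:qfe}
\ket\psi\ \propto\ \sum_{u\in\{0,1\}^k}i^{\,u^TBu}\,\ket{x_0+Ku}.
\end{equation}
Here $B$ is a symmetric integer matrix, $K\in\F^{n\times k}$ has rank $k$, and the label $x_0+Ku$ is computed over $\F$. The parametrization can be chosen so that $x_0+Ku$ restricts to $u$ on some $k$ qubits, which we call the \emph{pivot qubits}. For an integer vector $u$, the value of $u^TBu$ modulo $4$ depends only on $u$ modulo $2$.

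\emph{Symmetric matrices:}
Let $B$ be a symmetric matrix over $\F$ of rank $r$ with at least one nonzero diagonal entry. Albert's theorem \cite{Albert38} states that $N^TBN=I_r\oplus0$ for some invertible $N$.

\emph{Graph states:}
The state $\ket G$ of a graph with adjacency matrix $\Gamma$ is given by \eqref{eq:qfe} with $k=n$, $K=I$, $x_0=0$ and $B=\Gamma$. Single-qubit Clifford gates taking a given stabilizer state to a graph state can be found in polynomial time. They preserve all five quantities in \eqref{eq:chain}. The logarithm of the Schmidt rank of $\ket G$ across $(A,A^c)$ is the rank over $\F$ of the submatrix $\Gamma[A^c,A]$ \cite{HEB04}.

\emph{Matroids:}
Let $\rk$ be the rank function of a matroid on $[n]$. By the matroid union theorem (see \cite{Oxley11}), the largest total size of two disjoint independent sets is
\begin{equation}\label{eq:union}
\min_{T\subseteq[n]}\big(|T|+2\rk(T^c)\big).
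\end{equation}
Given a list of two-dimensional subspaces of $\F^n$, Lov\'asz's matroid parity algorithm \cite{Lovasz81} finds in polynomial time a largest sublist whose sum is direct.

\emph{Notation:}
We write $|x|$ for Hamming weight and $\ket{{+}i}\propto\ket0+i\ket1$. The $Z$ basis is $\{\ket0,\ket1\}^{\otimes n}$ and the $X$ basis is $\{\ket+,\ket-\}^{\otimes n}$. For $0\le\beta\le1/2$, a Hamming ball of radius $\beta n$ has at most $2^{h(\beta)n}$ points, and $h(1/2-\beta)\le1-2\beta^2/\ln2$.

\section{Decomposition Results}

Section~\ref{sec:easy} records the lower bounds in Table~\ref{tbl:results}. Section~\ref{sec:two} proves Theorem~\ref{thm:main}, and Section~\ref{sec:three} deduces Theorem~\ref{thm:three} from it.

\subsection{Easy lower bounds}\label{sec:easy}

\begin{lemma}\label{lem:lower}
Every $S$ has $\gamma(S)\ge1/2$. Moreover, $\gamma(S)=\infty$ if $|S|\le1$, $\gamma(S)=1$ if $|S|=2$, and $\gamma(S)\ge\log(3/2)$ if $|S|=3$.
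\end{lemma}

\begin{proof}
A product of $n/2$ Bell pairs has Schmidt rank $2^{n/2}$ across a suitable bipartition, which gives the first claim. For $|S|\le3$, choose a single-qubit stabilizer state $\ket\phi\notin S$ and consider $\ket\phi^{\otimes n}$. If $|S|\le1$, it is outside the span of $S^{\otimes n}$. If $|S|=2$, then $S^{\otimes n}$ is a basis in which all $2^n$ of its coefficients are nonzero.

If $|S|=3$, then in any decomposition some $\sigma\in S$ is the first factor of at least a third of the terms. Apply to the first qubit a linear functional that vanishes on $\sigma$ but not on $\ket\phi$. This shows that $R_S(\phi^{\otimes(n-1)})\le\frac23R_S(\phi^{\otimes n})$, and hence $R_S(\phi^{\otimes n})\ge(3/2)^n$.
\end{proof}

\subsection{Decompositions with two full bases}\label{sec:two}

A CNOT circuit can create a great deal of entanglement, yet it only permutes the $Z$ basis, and it only permutes the $X$ basis. So a decomposition that uses just these two bases keeps its length under any CNOT circuit. Our plan is to find a short decomposition of this kind for the product state $\ket{{+}i}^{\otimes n}$, and then carry it to an arbitrary stabilizer state.

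\begin{definition}
A unitary $U$ is \emph{affine} if $U\ket y=(-1)^{c\cdot y}\ket{Ly+x_0}$ for some invertible $L\in\F^{n\times n}$ and some $c,x_0\in\F^n$. A state has \emph{type} $(a,b,r)$ if it is proportional to
\[
U\big(\ket0^{\otimes a}\ket+^{\otimes b}\ket{{+}i}^{\otimes r}\big)
\]
for an affine $U$.
\end{definition}

An affine unitary is a product of CNOT and Pauli gates, so it permutes each of the $Z$ and $X$ bases up to signs.

\begin{lemma}\label{lem:normal}
Let $\ket\psi$ be an $n$-qubit stabilizer state with $2^k$ nonzero amplitudes.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item After phase gates on a suitable set of qubits, $\ket\psi$ has type $(n-k,0,k)$.
\item After phase gates on a suitable set of qubits, all coefficients in \eqref{eq:qfe} are $\pm1$.
\item With no gates applied, $\ket\psi$ is a linear combination of at most two states, each of which has a type.
\end{enumerate}
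\end{lemma}

\begin{proof}
The case $k=0$ is immediate, so let $k\ge1$. Suppose first that $B$ has an odd diagonal entry, and let $r$ be its rank modulo $2$. Take $N$ from Albert's theorem, regard it as an integer matrix, and substitute $u=Ny$ in \eqref{eq:qfe}. The off-diagonal entries of $N^TBN$ are even, so for $y\in\{0,1\}^k$ we have
\[
y^TN^TBNy\equiv y_1+\dots+y_r+2\,c\cdot y\pmod4
\]
for some $c\in\{0,1\}^k$. Completing the columns of $KN$ to a basis of $\F^n$ shows that $\ket\psi$ has type $(n-k,k-r,r)$.

A phase gate on the $j$th pivot qubit adds $1$ to $B_{jj}$. Using phase gates, we may therefore choose the diagonal of $B$ modulo $2$ freely. Choosing it to be even proves (ii).

For (i), let $D_j$ be the $j$th leading principal minor of $B$, with $D_0=1$. Then $D_j$ equals $B_{jj}D_{j-1}$ plus terms that do not involve $B_{jj}$. Hence we can choose $B_{11},\dots,B_{kk}$ in turn so that every $D_j$ is odd. Now $B_{11}$ is odd and $r=k$.

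For (iii), only the case where the diagonal of $B$ is even remains. Insert into \eqref{eq:qfe} the identity
\[
1=\tfrac{1-i}2\,i^{u_1}+\tfrac{1+i}2\,i^{-u_1}\qquad(u_1\in\{0,1\}).
\]
This writes $\ket\psi$ as a combination of two states in which $B_{11}$ is odd.
\end{proof}

For a nonzero $\sigma\in\bbc^2$ and a real $\rho\ge0$, let $J_\rho(\sigma)\subseteq(\bbc^2)^{\otimes n}$ be the span of the product vectors in which all but at most $\rho$ factors equal $\sigma$. Let $\tau$ be any vector independent of $\sigma$, and expand the exceptional factors in the basis $\{\sigma,\tau\}$. This shows that for $0\le\beta\le1/2$,
\begin{equation}\label{eq:jetsize}
J_{\beta n}(\sigma)\text{ is spanned by at most }2^{h(\beta)n}\text{ elements of }\{\sigma,\tau\}^{\otimes n}.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $\sigma_1,\dots,\sigma_q\in\bbc^2$ be pairwise independent, and let $\rho_1,\dots,\rho_q\ge0$ be real numbers with sum $n$. Then for every $v\in\bbc^2$,
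\[
v^{\otimes n}\in J_{\rho_1}(\sigma_1)+\dots+J_{\rho_q}(\sigma_q).
\]
\end{lemma}

\begin{proof}
Let $w$ be a linear functional that vanishes on the right-hand side. It suffices to show that the function $P(v):=w(v^{\otimes n})$ is identically zero. This function is a homogeneous polynomial of degree $n$ in two variables.

Fix $j$ and a vector $\tau$ independent of $\sigma_j$. The coefficient of $t^e$ in $(\sigma_j+t\tau)^{\otimes n}$ lies in $J_e(\sigma_j)$, so $w$ annihilates it whenever $e\le\rho_j$. Thus $P$ vanishes to order at least $\lfloor\rho_j\rfloor+1>\rho_j$ at the point $\sigma_j$ of the projective line. These points are distinct, so $P$ has more than $n$ zeros counted with multiplicity. Hence $P=0$.
\end{proof}

\begin{lemma}\label{lem:twobasis}
Let $0\le\beta\le1/2$. A state of type $(a,b,r)$ is a linear combination of at most
\[
2^{1+b+h(1/2-\beta)r}\ \text{ $Z$-basis states}\qquad\text{and}\qquad2^{1+a+h(\beta)r}\ \text{ $X$-basis states}.
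\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:interp} on $r$ qubits gives
\[
\ket{{+}i}^{\otimes r}\in J_{(1/2-\beta)r}(\ket0)+J_{(1/2-\beta)r}(\ket1)+J_{\beta r}(\ket+)+J_{\beta r}(\ket-).
\]
By \eqref{eq:jetsize}, the first two summands contribute at most $2^{1+h(1/2-\beta)r}$ $Z$-basis states, and the last two contribute at most $2^{1+h(\beta)r}$ $X$-basis states. The factor $\ket0^{\otimes a}\ket+^{\otimes b}$ has $2^b$ terms in the $Z$ basis and $2^a$ terms in the $X$ basis. Use the first expansion with the $Z$-basis states and the second with the $X$-basis states. Applying the affine unitary then preserves both counts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Single-qubit Clifford gates do not change $R_{(222)}$, so for the first bound we may take $\ket\psi$ to be a graph state. By Lemma~\ref{lem:normal}(i), we may further take it to have type $(0,0,n)$. Lemma~\ref{lem:twobasis} with $\beta=1/4$ gives $R_{(222)}(\psi)\le4\cdot2^{\gamma_0n}$.

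For the second bound, Lemma~\ref{lem:normal}(iii) reduces the task to showing that a state of type $(a,b,r)$ has $R_{(220)}\le4\cdot2^{\gamma_0n}$. Such a state has $2^{b+r}$ terms in the $Z$ basis and $2^{a+r}$ terms in the $X$ basis. If $|a-b|>r$, then one of these numbers is below $2^{n/2}$ and we are done. Otherwise, consider the two exponents
\[
e_Z(\beta)=b+h(1/2-\beta)r,\qquad e_X(\beta)=a+h(\beta)r.
\]
Their difference $e_Z-e_X$ is $b-a+r\ge0$ at $\beta=0$ and $b-a-r\le0$ at $\beta=1/2$, so they agree at some $\beta$. By concavity of $h$, their common value is at most $(a+b)/2+\gamma_0r\le\gamma_0n$. Lemma~\ref{lem:twobasis} at this $\beta$ completes the proof.
\end{proof}

Any two Pauli bases are related to the $Z$ and $X$ bases by a Clifford gate, so the second bound also covers the class $221$.

\subsection{Decompositions with any three states}\label{sec:three}

A set such as $\pset{111}=\{\ket0,\ket+,\ket{{+}i}\}$ contains no orthogonal pair. Rewriting the terms of Theorem~\ref{thm:main} one at a time over such a set would cost more than we have saved. Instead, we pay once for a fixed subspace. Modulo that subspace, each term is cheap to rewrite.

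Let $\omega=\ket{01}-\ket{10}$ be the singlet. For real $0\le d\le n/2$, let $\spin_d$ be the span of all qubit permutations of the vectors
\[
\omega^{\otimes e}\otimes v^{\otimes(n-2e)},\qquad 0\le e\le d,\quad v\in\bbc^2.
\]
This is the subspace of total spin at least $n/2-d$. In particular, $\spin_0$ is the symmetric subspace.

\begin{lemma}\label{lem:spin}
The subspace $\spin_d$ has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item It is invariant under $g^{\otimes n}$ for every invertible $2\times2$ matrix $g$.
\item It contains $\ket x$ whenever $|x|\le d$ or $|x|\ge n-d$.
\item It is contained in $\sum_{j=1}^3J_{(n+d)/3}(\sigma_j)$ for any pairwise independent $\sigma_1,\sigma_2,\sigma_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) follows from $(g\otimes g)\omega=\det(g)\,\omega$.

For (ii), we show by induction on $e$ that strings of weight $e$ lie in $\spin_e$ for all $n\ge2e$. The case $e=0$ is clear. If $x$ and $x'$ have weight $e$ and differ in exactly two positions, then $\ket x-\ket{x'}$ is a singlet tensored with a string of weight $e-1$ on $n-2$ qubits. By induction it lies in $\spin_e$. So all strings of weight $e$ are congruent modulo $\spin_e$. Their sum is symmetric and lies in $\spin_e$, and therefore each of them does. Strings of weight at least $n-d$ are handled by (i) with $g=X$.

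For (iii), note that $\omega\propto\sigma\otimes\tau-\tau\otimes\sigma$ for any basis $\{\sigma,\tau\}$. Thus $\omega\in J_1(\sigma_j)$ for each $j$. Apply Lemma~\ref{lem:interp} to $v^{\otimes(n-2e)}$ with three equal radii, and tensor with $\omega^{\otimes e}$. The resulting radius is $e+(n-2e)/3=(n+e)/3\le(n+d)/3$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $0<\delta\le1/8$ and $d=(1/2-\delta)n$. For every invertible $g$ and every string $x$, the vector $g^{\otimes n}\ket x$ is congruent modulo $\spin_d$ to a combination of at most $2^{h(4\delta)n}$ $Z$-basis states.
\end{lemma}

\begin{proof}
We may swap the columns of $g$ if we also complement $x$. So assume that the top left entry of $g$ is nonzero. Then $g=t_1t_2$ for invertible triangular matrices $t_1$ and $t_2$.

Call a string $y$ \emph{balanced} if $d<|y|<n-d$. All other strings lie in $\spin_d$. If $t$ is triangular, then $t^{\otimes n}\ket y$ is supported on strings that are coordinatewise comparable with $y$. The distance between two comparable strings is the difference of their weights, which is less than $2\delta n$ when both are balanced. So modulo $\spin_d$, the operator $t^{\otimes n}$ sends a balanced string to a combination of balanced strings within distance $2\delta n$ of it.

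The subspace $\spin_d$ is invariant under $t_1^{\otimes n}$ and $t_2^{\otimes n}$. If $x$ is not balanced, then $g^{\otimes n}\ket x\in\spin_d$. If $x$ is balanced, two applications of the previous paragraph leave only strings within distance $4\delta n$ of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemma~\ref{lem:lower} covers $|S|\le2$. Let $\sigma_1,\sigma_2,\sigma_3$ be distinct states in $S$, and let $g_0$ be the matrix with columns $\sigma_1$ and $\sigma_2$. Put $\delta=0.006$ and $d=(1/2-\delta)n$.

By Theorem~\ref{thm:main}, $(g_0^{-1})^{\otimes n}\ket\psi$ is a combination of at most $8\cdot2^{\gamma_0n}$ vectors $g^{\otimes n}\ket x$, where $g$ is either $g_0^{-1}$ or $g_0^{-1}$ times the Hadamard matrix. Apply Lemma~\ref{lem:sparse} to each of them, and then apply $g_0^{\otimes n}$. We find that $\ket\psi$ is congruent modulo $\spin_d$ to a combination of at most $8\cdot2^{(\gamma_0+h(4\delta))n}$ elements of $\{\sigma_1,\sigma_2\}^{\otimes n}$.

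By Lemma~\ref{lem:spin}(iii) and \eqref{eq:jetsize}, all of $\spin_d$ lies in the span of at most $3\cdot2^{h(1/2-\delta/3)n}$ elements of $S^{\otimes n}$. Hence
\[
R_S(\psi)\le8\cdot2^{(\gamma_0+h(0.024))n}+3\cdot2^{h(0.498)n}.
\]
Finally, $\gamma_0+h(0.024)<0.975$ and $h(0.498)\le1-2(0.002)^2/\ln2<1-10^{-5}$.
\end{proof}

\section{Optimality of the Orthogonal Decomposition}

We now prove Theorem~\ref{thm:tight}. Theorem~\ref{thm:main} is not enough for this, because $E_{sg}$ may be much smaller than $n$. Section~\ref{sec:shorten} locates a set of qubits on which the support is dense enough for a second basis to help. Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:example} treats the hard instances of \cite{GPS26}.

\subsection{Shortening the decomposition}\label{sec:shorten}

Apply single-qubit Clifford gates so that $\ket{0^n}$ is a nearest stabilizer product state to $\ket\psi$. The support of $\ket\psi$ is then a linear subspace $C\subseteq\F^n$ of dimension $m=E_{sg}(\psi)$. For $T\subseteq[n]$, let $C_T$ be the subspace of words in $C$ that vanish outside $T$.

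\begin{lemma}\label{lem:dense}
There is a set $T\subseteq[n]$ with $2\dim C_T-|T|\ge m-\mu(\psi)$.
\end{lemma}

\begin{proof}
Let $\rk(A)$ be the dimension of the projection of $C$ onto the coordinates in $A$. This is the rank function of a matroid, and $\dim C_A=m-\rk(A^c)$.

Consider the matrix of amplitudes of $\ket\psi$, with rows indexed by strings on $A$ and columns by strings on $A^c$. Two words of $C$ that agree on $A$, or that agree on $A^c$, lie in the same coset of $C_A\oplus C_{A^c}$. Distinct cosets therefore occupy disjoint sets of rows and disjoint sets of columns. The rank of the matrix is at least the number of cosets, so
\[
\mu\ \ge\ m-\dim C_A-\dim C_{A^c}\ =\ \rk(A)+\rk(A^c)-m.
\]
Let $T$ attain the minimum in \eqref{eq:union}, and let $A$ be one of two disjoint independent sets of that total size. Then $\rk(A)+\rk(A^c)\ge|T|+2\rk(T^c)$. Since $\rk(T^c)=m-\dim C_T$, we obtain $\mu\ge m+|T|-2\dim C_T$.
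\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a) and (b)]
If $\mu=m$, then (a) follows from \eqref{eq:chain}, and the hypothesis of (b) forces the trivial case $m=0$. So suppose that $\mu<m$. Take $T$ from Lemma~\ref{lem:dense}, and put $k=\dim C_T$ and $\Delta=2k-|T|$. Since $k\le|T|$, we have
\[
1\le m-\mu\le\Delta\le k\le m.
\]
Expand the qubits outside $T$ in the $Z$ basis:
\begin{equation}\label{eq:branches}
\ket\psi\ \propto\ \sum_z\ket z_{T^c}\otimes\ket{\psi_z}_T.
\end{equation}
There are $2^{m-k}$ terms. Each $\ket{\psi_z}$ is a stabilizer state on $2k-\Delta$ qubits with $2^k$ nonzero amplitudes. We bound $R_{(222)}(\psi_z)$ in two ways, and in both we may apply phase gates freely.

\emph{Part (a).}
By Lemma~\ref{lem:normal}(ii), we may assume that $\ket{\psi_z}\propto\sum_uf(u)\ket{x_0+Ku}$ with $f:\F^k\to\{\pm1\}$. Some Fourier coefficient of $f$ is nonzero. Hence there is a function $\chi(u)=\pm(-1)^{c\cdot u}$ that agrees with $f$ on more than half of $\F^k$. Write
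\[
\ket{\psi_z}\ \propto\ \sum_u\chi(u)\ket{x_0+Ku}+\sum_u\big(f(u)-\chi(u)\big)\ket{x_0+Ku}.
\]
The first sum has type $(k-\Delta,k,0)$, so it has $2^{k-\Delta}$ terms in the $X$ basis. The second has fewer than $2^{k-1}$ terms in the $Z$ basis. Summing over the terms of \eqref{eq:branches} gives
\[
R_{(222)}(\psi)<2^{m-k}\big(2^{k-\Delta}+2^{k-1}\big)\le\left(2^{\mu-m}+\tfrac12\right)2^m.
\]

\emph{Part (b).}
The function $\lambda:=h+s$ increases continuously and strictly from $0$ to $1$ on $[0,1/4]$. Choose $\beta'$ in this interval with $\lambda(\beta')=\Delta/k$. The hypothesis gives $\Delta\ge\lambda(\beta)m\ge\lambda(\beta)k$, so $\beta'\ge\beta$.

By Lemma~\ref{lem:normal}(i), we may assume that $\ket{\psi_z}$ has type $(k-\Delta,0,k)$. At the parameter $\beta'$, the two counts in Lemma~\ref{lem:twobasis} both equal $2^{1+k-s(\beta')k}$. Summing over the terms of \eqref{eq:branches} gives
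\[
E_{ss}(\psi)\le m-s(\beta')k+2.
\]
The function $s$ is convex, $h$ is concave, and both vanish at $0$. So $h/s$ is non-increasing and $s/\lambda$ is non-decreasing on $(0,1/4]$. Therefore
\[
s(\beta')k=\Delta\,\frac{s(\beta')}{\lambda(\beta')}\ge\Delta\,\frac{s(\beta)}{\lambda(\beta)}\ge s(\beta)m,
\]
which proves (b).
\end{proof}

\subsection{Deciding optimality}\label{sec:algorithm}

Our algorithm follows the pattern used to recognize graphs whose matching and vertex cover numbers agree \cite{Deming79}: find a maximum matching, then propagate forced choices. The constraints that arise are of the tractable ``0/1/all'' kind \cite{CCJ94}. We include the propagation argument for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(c)]
Convert $\ket\psi$ to a graph state and set aside its isolated vertices, which affect neither $\mu$ nor $m$. Let $\Gamma$ be the remaining $n\times n$ adjacency matrix, with columns $a_j$. Let $\ell_j\subseteq\F^n$ be the two-dimensional span of $a_j$ and the standard basis vector $e_j$. It is shown in \cite[Section 4.3]{GPS26} that
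\begin{equation}\label{eq:minrank}
m=\min\big\{\dim\operatorname{span}(p_1,\dots,p_n):p_j\in\ell_j\setminus\{0\}\big\}.
\end{equation}
The choices $p_j=e_j$, $a_j$ and $e_j+a_j$ correspond to measuring qubit $j$ in the $Z$, $X$ and $Y$ bases. Any possible outcome of an optimal measurement is a nearest stabilizer product state.

We first compute $\mu$. The sum $\sum_{i\in A}\ell_i$ is direct if and only if $\Gamma[A^c,A]$ has rank $|A|$, and in that case $|A|\le\mu$. Conversely, take a cut $(A_0,A_0^c)$ of rank $\mu$, and let $A\subseteq A_0$ index $\mu$ independent columns of $\Gamma[A_0^c,A_0]$. Then $\Gamma[A^c,A]$ has rank $|A|=\mu$. So Lov\'asz's algorithm returns a set $A$ of size exactly $\mu$ for which the sum is direct.

Write $\F^n=W\oplus\bigoplus_{i\in A}\ell_i$, with projections $\pi_W$ and $\pi_i$. For any choice in \eqref{eq:minrank}, the $\mu$ vectors $p_i$ with $i\in A$ are independent. Thus $m=\mu$ if and only if, for some choice, they span all the other $p_j$. Equivalently,
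\begin{equation}\label{eq:csp}
\pi_W(p_j)=0\quad\text{and}\quad\pi_i(p_j)\in\{0,p_i\}\qquad\text{for all }j\notin A,\ i\in A.
\end{equation}

This is a constraint problem with three values per variable. Once one variable of a binary constraint is fixed, the constraint allows either exactly one value or all values of the other. This is clear when $p_j$ is fixed. When $p_i$ is fixed, the allowed values of $p_j$ are the nonzero vectors in a subspace of $\ell_j$ of codimension at most one, so there are one or three of them.

To solve \eqref{eq:csp}, pick a variable, try a value, and follow all forced values. The trial fails if it violates a unary constraint or forces two values on one variable. If all three trials fail, there is no solution. If a trial succeeds, then every constraint involving an assigned variable holds regardless of the unassigned variables. We may therefore keep the assignment, delete those variables and their constraints, and continue. This takes polynomial time, and a solution is a minimizer in \eqref{eq:minrank}.
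\end{proof}

\subsection{Subdivided graphs}\label{sec:example}

For a graph $G=(V,E)$, let $H(G)$ be obtained by replacing each edge $e=uv$ with a path $u,p_e,q_e,v$. The hardness result of \cite{GPS26} rests on the identity $E_{sg}(H(G))=\tau(G)+|E|$, where $\tau$ is the vertex cover number. On these instances, our criterion becomes a familiar one. Let $\nu$ denote the matching number.

\begin{corollary}
The orthogonal decomposition of $\ket{H(G)}$ is a shortest product state decomposition if and only if $\tau(G)=\nu(G)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:tight}(a), it suffices to show that $\mu(H(G))=\nu(G)+|E|$.

A cut of rank $r$ contains a matching of size $r$. A matching in $H(G)$ can use two edges from the path of $e$ only by covering both endpoints of $e$, and such edges $e$ form a matching in $G$. Hence $\mu(H(G))\le\nu(G)+|E|$.

Conversely, let $M$ be a maximum matching of $G$, and put $A=V\cup\{p_e:e\notin M\}$. Exactly one edge of each path fails to cross the cut, so the crossing edges form a forest. This forest contains a matching of size $\nu(G)+|E|$: take the two outer edges of the path when $e\in M$, and the middle edge otherwise. A forest has at most one perfect matching on any given vertex set. So the corresponding minor of the cut matrix equals $1$.
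\end{proof}

\section*{Statement on AI Use}
The results and text of this paper were produced by an AI system. The proofs have not been formally verified.

\appendix

\section{Geometric Measure of Random Graph States}\label{app:random}

Corollary~\ref{cor:gap} uses the following known bound \cite{GHH24}. We give a moment argument for it to keep the paper self-contained.

\begin{lemma}
A uniformly random graph on $n$ vertices satisfies $E_g(G)\ge n-O(\sqrt n\log n)$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Random $Z$ gates do not change $E_g$. So we may work with $\ket\psi=2^{-n/2}\sum_x(-1)^{f(x)}\ket x$, where $f(x)=\sum_{j\le l}f_{jl}x_jx_l$ has independent uniform coefficients in $\F$.

Fix an integer $q\ge1$ and a product state $\ket\phi=\bigotimes_j\ket{\phi_j}$. Expand $|\braket\phi\psi|^{2q}$ as a sum over $2q$ strings, and let $y_j\in\F^{2q}$ list their $j$th bits. The sign of a term has mean zero unless $y_j\cdot y_l=0$ for all $j\le l$. In that case, all the $y_j$ lie in a common self-dual code $D\subseteq\F^{2q}$. Hence
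\[
\mathbb E\,|\braket\phi\psi|^{2q}\le2^{-qn}\sum_D\ \prod_{j=1}^n\ \sum_{y\in D}\ \prod_{t=1}^{2q}|\braket{y(t)}{\phi_j}|,
\]
where $y(t)$ is the $t$th coordinate of $y$. The complement of an information set of a self-dual code is also an information set. Applying Cauchy--Schwarz across these two sets shows that each sum over $y\in D$ is at most $1$. There are at most $2^{2q^2}$ codes $D$, so the moment is at most $2^{2q^2-qn}$.

For a Haar-random qubit state, the average of the projector onto its $q$th tensor power is $1/(q+1)$ times the projector onto the symmetric subspace. It follows that $\max_\phi|\braket\phi\psi|^{2q}$ is at most $(q+1)^n$ times the average of $|\braket\phi\psi|^{2q}$ over Haar-random product states. Therefore
\[
\mathbb E\,2^{-qE_g}\le(q+1)^n\,2^{2q^2-qn}.
\]
By Markov's inequality, $E_g\ge n-2q-1-(n/q)\log(q+1)$ with probability at least $1-2^{-q}$. Take $q=\lceil\sqrt n\,\rceil$.
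\end{proof}

\end{document}
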